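\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\PP}[1]{\mathbb{P}\left\{#1\right\}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Private Prediction Sets Without Fitting a Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

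\begin{document}
\maketitle

\begin{abstract}
Private prediction sets are usually built by fitting a model privately and then calibrating it. Calibration is cheap, so the price of privacy is attributed to the fit. We show that much of this price can be avoided, because a prediction set need not commit to one model. For any family of conformity scores that is quasi-convex and Lipschitz in $p$ parameters, and for any data distribution, $\tilde O(p/(\epsilon\sqrt L))$ samples suffice to release, with $(\epsilon,\delta)$-differential privacy, a list of about $e^L$ models that together match every single model at every coverage level. When the response has dimension $d$, a union of $e^{o(d)}$ sets costs almost nothing in volume radius. We thus obtain valid private sets of nearly optimal volume radius from $\tilde O(p/(\epsilon\sqrt d))$ samples. We prove that this rate is optimal up to logarithmic factors, for every norm on the responses and against sets of arbitrary shape. By contrast, pure differential privacy needs order $p/\epsilon$ samples, and balls around a fitted predictor need order $p$ samples even without privacy. For minimum-volume ellipsoids, the same results give the optimal rate $d^{3/2}/\epsilon$.
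\end{abstract}

\section{Introduction}

A predictive system built from medical images, trajectories or other sensitive records owes its users two assurances: that it reports its uncertainty honestly, and that it does not expose the records. Angelopoulos, Bates, Zrnic and Jordan~\cite{abzj} showed how to give both. Starting from a privately trained model, they use conformal calibration~\cite{vgs} to release a differentially private set-valued function $\C$ with
\begin{equation}\label{eq:coverage}
\PP{Y\in\C(X)}\ge 1-\alpha
\end{equation}
for a new pair $(X,Y)$. They prove that private calibration is only mildly conservative. In their experiments, nearly all of the growth in set size comes from training the model privately.

This leaves the larger question open. \emph{Counting training and calibration together, how much private data is needed to produce small prediction sets?} The natural guess is that one needs as much as it takes to fit the model. For a general model with $p$ parameters, that is about $p/\epsilon$ samples.

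We show that this guess is too large by the square root of the dimension $d$ of the response. A union of $e^L$ equal balls in $\R^d$ has no more volume than one ball whose radius is $e^{L/d}$ times larger. A prediction set can therefore remain undecided among exponentially many models. Our main theorem converts this freedom into a saving in private data, and our lower bounds show that the conversion is the best possible.

\subsection{Our contribution}

We give an algorithm that takes a family of conformity scores $S_\theta$ and returns a \emph{list} $\LL$ of parameters. The smallest score on the list is then calibrated as an ordinary conformity score. Algorithm~\ref{alg:informal} gives the outline.

\begin{algorithm}[H]
\textbf{input:} score family $\{S_\theta\}_{\theta\in\Theta}$, training data, calibration data\\
Choose Euclidean coordinates adapted to $\Theta$\\
Repeat on fresh batches of training data:\\
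\hspace*{1.5em} Draw a random set of uncovered points that a single model could cover\\
\hspace*{1.5em} Privately find $w$ such that most of these points are covered by \emph{some} model near $w$\\
\hspace*{1.5em} Add a net of the models near $w$ to the list $\LL$\\
Compute a private quantile $\hat s$ of the calibration scores $\min_{\theta\in\LL}S_\theta(X_i,Y_i)$\\
\textbf{output:} $\C(\cdot)=\{y:\min_{\theta\in\LL}S_\theta(\cdot,y)\le\hat s\}$
\caption{Private prediction sets from a list (informal)}\label{alg:informal}
\end{algorithm}

\begin{theorem}[Informal preview]
Let the scores be quasi-convex and Lipschitz in $\theta\in\R^p$, with respect to any norm, and let $1\le L\le p$. From $\tilde O(p/(\epsilon\sqrt L))$ samples of an arbitrary distribution, Algorithm~\ref{alg:informal} returns an $(\epsilon,\delta)$-differentially private $\C$ satisfying~\eqref{eq:coverage}. Its list has $O(e^L)$ members, and its cutoff is nearly as small as that of the best model in the family. The rate $p/(\epsilon\sqrt L)$ is optimal up to logarithmic factors.
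\end{theorem}

The main example is regression with responses in $\R^d$ and a $p$-dimensional linear class of bounded predictors, where $p\ge d$. The benchmark is the smallest ball, in a given norm, around the best predictor. Table~\ref{tab:rates} shows how many samples are needed to compete with it in volume radius, $\vol^{1/d}$. The end-to-end price of privacy is a factor $\sqrt d/\epsilon$, whatever the norm and the number of parameters. To attain it, one must give up both the single fitted predictor and the pure differential privacy used for calibration in~\cite{abzj}.

\begin{table}[h]
\centering
\begin{tabular}{llc}
\hline
Privacy & Prediction sets & Samples\\
\hline
none & arbitrary & $p/d$\\
$(\epsilon,\delta)$ & arbitrary & $p/(\epsilon\sqrt d)$\\
$(\epsilon,0)$ & arbitrary & $p/\epsilon$\\
none & balls around a predictor & $p$\\
\hline
\end{tabular}
\caption{Worst-case sample complexity for a fixed competitive ratio, up to logarithmic factors, with predictors bounded by a polylogarithmic multiple of the benchmark radius. Each row holds for every norm on $\R^d$. See Section~\ref{sec:price}.}\label{tab:rates}
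\end{table}

\subsection{Related work}

Work following~\cite{abzj} has studied other private quantile routines~\cite{rm} and calibration on the training data~\cite{ca,wu}. These methods calibrate one fitted model. We change what is trained.

Learning sets of small volume is a classical problem~\cite{sn}. We use the benchmark of Gao, Shan, Srinivas and Vijayaraghavan~\cite{gssv}, who compare $\vol^{1/d}$ after allowing a small slack in coverage. They showed, without privacy, that leaving the benchmark class helps computationally when competing with Euclidean balls. Under privacy, the general method for our problem is the exponential mechanism on a net~\cite{mt,klnrs}, which takes $\tilde O(p/\epsilon)$ samples. The closest results that do better concern one Euclidean ball and no features, where $\tilde O(\sqrt d/\epsilon)$ samples suffice~\cite{nsv,gkm,ms}. This is a case of our problem with $p=d$, and there these algorithms have a better dependence on the range of the data than ours. A square-root saving also occurs in user-level privacy~\cite{levy}, where it comes from independent observations within a record. We assume nothing about the coordinates of a response. Hanneke et al.~\cite{hmst} study which classes are privately learnable with short lists of labels.

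Several of our tools have earlier sources. Convex geometry entered privacy through Hardt and Talwar~\cite{ht}. Gaussian width bounds for private optimization are due to Talwar, Thakurta and Zhang~\cite{ttz}, and we derive the form we need using the Gaussian smoothing of Abernethy et al.~\cite{alst}. Our hidden choice of a feasible subset is modeled on the relabeling step of Beimel, Nissim and Stemmer~\cite{bns}, and we pass from sample to population by stability~\cite{bnsssu}. Our main lower bound adapts fingerprinting~\cite{buv,cwz} from point estimates to arbitrary sets. The rate $d^{3/2}$ is known for the different task of estimating a Gaussian covariance in spectral norm~\cite{kms}.

\section{Preliminaries}

The data $z_i=(X_i,Y_i)$ and the test point are drawn independently from an arbitrary distribution $P$ on $\Z=\X\times\Y$. We write $|\cdot|$ and $\dist$ for Euclidean norm and distance, with $\dist(w,\emptyset)=\infty$, and $g$ for a standard Gaussian vector. The letters $c,C,C_0,C_1,d_0$ denote positive absolute constants.

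\begin{definition}[Score family]
Let $\Theta\subset\R^p$ be the unit ball of a norm $\|\cdot\|_\Theta$, and let $G\ge1$. A \emph{score family} consists of measurable functions $S_\theta:\Z\to[0,1]$, $\theta\in\Theta$, such that for all $z$ and $t$ the set $\{\theta:S_\theta(z)\le t\}$ is convex, and $|S_\theta(z)-S_{\theta'}(z)|\le G\|\theta-\theta'\|_\Theta$.
\end{definition}

Clipped residual norms of linear models are examples. So is the softmax score of~\cite{abzj}, as a function of a last layer with bounded logits, because softmax probabilities are log-concave in those weights. We measure the size of a set by a measure $\mu$ on $\Y$, and put
\[
V_x(t)=\sup_{\theta\in\Theta}\mu\{y:S_\theta(x,y)\le t\}.
\]
In the examples of Section~\ref{sec:price}, the measure on the right does not depend on $\theta$.

\begin{definition}[Differential privacy \cite{dr}]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-\emph{differentially private} if $\PP{\mathcal A(D)\in O}\le e^\epsilon\,\PP{\mathcal A(D')\in O}+\delta$ for all events $O$ and all datasets $D,D'$ of equal size that differ in one entry. The case $\delta=0$ is called \emph{pure}.
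\end{definition}

Throughout, $0<\epsilon\le1$. We use one deep result from convex geometry, due to Figiel, Tomczak-Jaegermann and Pisier (see \cite[Chapters 2--3]{pisier}). For every norm on $\R^p$, there is a linear change of coordinates after which the norm and its dual satisfy
\begin{equation}\label{eq:pisier}
\E\|g\|\cdot\E\|g\|_*\le C_0\,p\log(2p).
\end{equation}
We fix such coordinates for $\|\cdot\|_\Theta$, without looking at the data, and rescale them so that
\begin{equation}\label{eq:position}
\E\|g\|_\Theta=\tfrac12,\qquad W:=\E\max_{\theta\in\Theta}\langle g,\theta\rangle\le 2C_0\,p\log(2p).
\end{equation}

We need two subroutines. The first is a variant of the private quantile routine of~\cite{abzj}. It finds where a sequence of counts crosses a target.

\begin{algorithm}[H]
\textbf{input:} counts $0=N_0\le N_1\le\dots\le N_m$, target $a>0$\\
For $1\le j\le m$, compute $u_j=\min\{N_j-a,\ a-N_{j-1}\}$\\
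\textbf{output:} $j\in\{1,\dots,m\}$, drawn with probability proportional to $e^{\epsilon u_j/4}$
\caption{Private crossing point}\label{alg:cross}
\end{algorithm}

The second minimizes a sum of convex functions over $\Theta$, with error proportional to $W$.

\begin{algorithm}[H]
\textbf{input:} at most $b$ convex functions $f_i$ on $\R^p$, each $1$-Lipschitz for $|\cdot|$; noise level $s\ge1$\\
Let $B=b^2$, $\sigma=s\sqrt B$, $u_0=0$, and $\Psi_k(u)=\E\max_{\theta\in\Theta}\langle u+\sigma\sqrt{2B-k}\,g,\theta\rangle$\\
For $k=1,\dots,B$:\\
\hspace*{1.5em} Let $v_k=\nabla\Psi_{k-1}(u_{k-1})$, and let $a_k$ be the sum over $i$ of a fixed subgradient of $f_i$ at $v_k$\\
\hspace*{1.5em} Let $u_k=u_{k-1}-a_k+\sigma g_k$, where $g_k$ is a fresh standard Gaussian vector\\
\textbf{output:} $w=\frac1B\sum_k v_k$
\caption{Private minimization}\label{alg:opt}
\end{algorithm}

\section{Main algorithm and guarantees}

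The user chooses $L>0$, which controls the length of the list, and four numbers in $(0,1/2]$: the privacy parameter $\delta$, a score slack $\eta$, a coverage slack $\gamma$, and a failure probability $\beta$. We set
\begin{gather*}
m=\Big\lceil\frac2\eta\Big\rceil,\qquad \rho=\frac{\eta\sqrt L}{\sqrt8\,G},\qquad \lambda=\frac\epsilon8,\qquad \kappa=\frac{\gamma}{128\log(32/\gamma)},\\
\delta_0=\min\{\delta,\kappa\},\qquad s=\sqrt{8\log(1/\delta_0)},\qquad T=\lceil17/\kappa\rceil\,\lceil\log(2/\beta)\rceil .
\end{gather*}
The number of rounds $T$ depends only on $\gamma$ and $\beta$. Let $H_j(z)=\{\theta\in\Theta:S_\theta(z)\le j/m\}$ be the compact convex set of models that cover $z$ at level $j/m$. Training maintains a region $U_k\subseteq\Z$ that has not yet been covered.

\begin{algorithm}[H]
\textbf{input:} $n=Tb$ training points, split into $T$ batches of size $b$\\
Let $U_1=\Z$. For $k=1,\dots,T$, write $z_1,\dots,z_b$ for batch $k$ and do the following:
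\begin{enumerate}
\item Call $I\subseteq\{1,\dots,b\}$ \emph{$j$-feasible} if the points $z_i$, $i\in I$, lie in $U_k$ and the sets $H_j(z_i)$, $i\in I$, have a common point. The empty set is feasible. Let $N_j$ be the largest size of a $j$-feasible set.
\item Draw $j_k$ by Algorithm~\ref{alg:cross} with target $3\gamma b/8$.
\item Draw a $j_k$-feasible set $I$ with probability proportional to $\lambda^{|I|}$. This set is never released.
\item Compute $w_k$ by Algorithm~\ref{alg:opt} from the functions $\dist(\cdot,H_{j_k}(z_i))$, $i\in I$.
\item Let $U_{k+1}=\{z\in U_k:\dist(w_k,H_{j_k}(z))>\rho\}$.
\item Let $\LL_k$ be a maximal subset of $\{\theta\in\Theta:|\theta-w_k|\le\rho\}$ with pairwise $\|\cdot\|_\Theta$-distances greater than $\eta/(2G)$, chosen as a function of $w_k$.
\end{enumerate}
\textbf{output:} the list $\LL=\bigcup_k\LL_k$ and the score $S_\LL=\min_{\theta\in\LL}S_\theta$
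\caption{Differentially private list training}\label{alg:train}
\end{algorithm}

\begin{algorithm}[H]
\textbf{input:} the score $S_\LL$, $n$ further calibration points, miscoverage level $\alpha$\\
For $1\le j\le m$, let $N_j$ be the number of calibration points with $S_\LL\le j/m$\\
Draw $j$ by Algorithm~\ref{alg:cross} with target $(1-\alpha+3\gamma)n$, and let $\hat s=j/m$\\
\textbf{output:} $\C(x)=\{y:S_\LL(x,y)\le\hat s\}$
\caption{Differentially private calibration of a list}\label{alg:cal}
\end{algorithm}

\begin{proposition}[Privacy guarantee]\label{prop:privacy}
The pair $(\LL,\hat s)$, and hence the whole function $\C$, is $(\epsilon,\delta)$-differentially private with respect to the training and calibration data together.
\end{proposition}

Our main result says that the list covers almost everything that any one model covers. Here and below, $\tilde O$ hides powers of $\log(p/(\delta\eta\gamma\beta))$.

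\begin{theorem}[List guarantee]\label{thm:list}
The list satisfies $|\LL|\le2Te^L$. Suppose that
\begin{equation}\label{eq:batch}
b\ge\frac{2sW}{\rho\kappa\lambda}+\frac{128}{\epsilon\gamma}\log\frac{16mT}{\beta},
\end{equation}
which can be arranged with
\[
n=\tilde O\left(\frac1{\epsilon\gamma^2}\Big(1+\frac{Gp}{\eta\sqrt L}\Big)\right).
\]
Then for every distribution $P$, with probability at least $1-\beta$,
\begin{equation}\label{eq:dominate}
P\{z:\ S_\theta(z)\le t,\ S_\LL(z)>t+\eta\}\le\gamma\qquad\text{for all }\theta\in\Theta\text{ and }t\in[0,1].
\end{equation}
\end{theorem}

We describe the argument here and give all proofs in the Appendix.

\begin{proof}[Proof sketch]
Suppose first that the convex sets $H_j(z_i)$ have a common point. We do not try to find one. We only seek a point $w$ that is close to most of the sets separately. Private minimization brings the average distance down to $\rho\approx W/(n\epsilon)\approx p/(n\epsilon)$. In the coordinates~\eqref{eq:position}, a Euclidean ball of radius $\rho$ contains only $\exp(O(G^2\rho^2/\eta^2))$ models that differ materially from each other. Listing them gives $\sqrt L\approx Gp/(\eta n\epsilon)$. Inequality~\eqref{eq:pisier} is what allows one choice of coordinates to serve both steps.

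In general the sets have no common point, and we work with a random feasible subset. Subsets of feasible sets are feasible, which makes the weights $\lambda^{|I|}$ stable and makes the draw large. Stability then shows that each round covers a new part of the population of expected mass nearly $\gamma$, up to a logarithmic factor. This step does not use uniform convergence, which can fail when $n\ll p$.
\end{proof}

\begin{theorem}[Coverage and size]\label{thm:size}
Assume~\eqref{eq:batch} and $\beta\le\gamma\le\alpha/6$. Then the sets of Algorithm~\ref{alg:cal} satisfy the coverage property~\eqref{eq:coverage}. Moreover, suppose that $P\{S_\theta\le t\}\ge1-\alpha+6\gamma$ for some $\theta\in\Theta$ and $t\in[0,1]$. Then with probability at least $1-2\beta$,
\[
\mu(\C(x))\le 2Te^L\,V_x(t+2\eta)\qquad\text{for all }x.
\]
\end{theorem}

\begin{remark}
The model need not be well specified, and the points that the best model misses may be arbitrary. Handling those points is what makes steps 1 and 3 take exponential time. Appendix~\ref{app:convex} avoids these steps, and the explicit list, when some model misses very few points.
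\end{remark}

\section{The price of privacy}\label{sec:price}

We now take $\Y=\R^d$ and $\mu=\vol$. We apply Theorem~\ref{thm:size} to two problems, with $\beta\le\gamma\le\alpha/6$ and an accuracy parameter $\zeta\in(0,1]$, and then show that the resulting rates are optimal.

\subsection{Regression in an arbitrary norm}

Let $\|\cdot\|$ be any norm on $\R^d$, with unit ball $K$. Let $\F$ be any $p$-dimensional linear space of bounded measurable functions $\X\to\R^d$, and let $\F_R=\{f\in\F:\sup_x\|f(x)\|\le R\}$.

\begin{corollary}[Regression]\label{cor:reg}
For $R\ge1$, there is an $(\epsilon,\delta)$-differentially private algorithm that uses
\[
\tilde O\left(\frac1{\epsilon\gamma^2}\Big(1+\frac{R}{\zeta^{3/2}}\cdot\frac p{\sqrt d}\Big)\right)
\]
samples and satisfies~\eqref{eq:coverage} for every $P$. If $P\{\|Y-f(X)\|\le r\}\ge1-\alpha+6\gamma$ for some $f\in\F_R$ and $r\in[1,R]$, then with probability at least $1-2\beta$,
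\[
\vol(\C(x))^{1/d}\le(2T)^{1/d}\,e^\zeta\,\vol(rK)^{1/d}\qquad\text{for all }x.
\]
\end{corollary}

The factor $(2T)^{1/d}$ tends to one as $d$ grows. The features are private, and their distribution is unrestricted.

\subsection{Learning the shape}

The parameters may also describe the shape of the set. Suppose there are no features. For $\Lambda\ge2$, let $\mathcal E_\Lambda$ be the class of ellipsoids contained in the Euclidean unit ball whose semi-axes are at least $1/\Lambda$. This class has order $d^2$ parameters.

\begin{corollary}[Ellipsoids]\label{cor:ell}
There is an $(\epsilon,\delta)$-differentially private algorithm that uses $\tilde O(\Lambda^4d^{3/2}/(\epsilon\gamma^2\zeta^{3/2}))$ samples and satisfies~\eqref{eq:coverage} for every $P$. If $E\in\mathcal E_\Lambda$ and $P(E)\ge1-\alpha+6\gamma$, then $\vol(\C)^{1/d}\le(2T)^{1/d}e^\zeta\vol(E)^{1/d}$ with probability at least $1-2\beta$.
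\end{corollary}

\subsection{Lower bounds}

Our lower bounds apply to a much weaker requirement. A \emph{benchmark} is a function $x\mapsto f(x)+K$ with $f\in\F_R$ in the first problem, and an ellipsoid in $\mathcal E_\Lambda$ in the second. Call an algorithm \emph{$A$-competitive} if, whenever a benchmark of volume $v$ has coverage at least $0.99$ under $P$,
\[
\PP{Y\in\C(X)\ \text{ and }\ \vol(\C(X))\le A^d v}\ge\tfrac12 .
\]
The output may be any jointly measurable set-valued function. With $\alpha=0.1$, $\beta=\gamma=0.01$ and $\zeta=1/2$, the algorithms above are $2$-competitive for large $d$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d\ge d_0$ and $A\ge1$. Fix any norm on $\R^d$, a multiple $p$ of $d$, and $R\ge CA\log^2p$. For each of (a)--(c), there is a $p$-dimensional space $\F$ such that every $A$-competitive algorithm using $n$ samples has the stated property.
\begin{enumerate}
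\item[(a)] If it is $(\epsilon,\delta)$-differentially private with $\delta\le\epsilon/\sqrt p$, then $n\ge\dfrac{c\,p}{\epsilon\sqrt d\,A^2\log^2d}$.
\item[(b)] If it is $(\epsilon,0)$-differentially private, then $n\ge cp/\epsilon$. With no privacy assumption, $n\ge cp/d$.
\item[(c)] If $\C(x)$ is always a ball of the given norm, then $n\ge p/6$, with no privacy assumption.
\end{enumerate}
For ellipsoids, let $d\ge d_0$ be even and $\Lambda\ge CA^4$.
\begin{enumerate}
\item[(d)] Every $A$-competitive, $(\epsilon,\delta)$-differentially private algorithm with $\delta\le\epsilon/d$ has $n\ge c\,d^{3/2}/(\epsilon A^4)$.
\end{enumerate}
\end{theorem}

Corollary~\ref{cor:reg} uses Theorem~\ref{thm:list} with $L$ proportional to $d$. Part (a) therefore also shows that the rate $p/(\epsilon\sqrt L)$ in Theorem~\ref{thm:list} is optimal up to logarithmic factors. The last two rows of Table~\ref{tab:rates} are attained by selecting a predictor from a net~\cite{klnrs}. The first row is attained as follows.

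\begin{remark}[Without privacy]
Run a weighted majority algorithm~\cite{lw} on an $(\eta/G)$-net of $\Theta$ of size at most $(3G/\eta)^p$, starting from unit weights. Include $z$ in the current set if the models with $S_\theta(z)\le t+\eta$ carry at least an $e^{-L}$ fraction of the weight. By Markov's inequality, this set has size at most $e^LV_x(t+\eta)$ at each $x$. After a miss, multiply the weights of those models by $e^L$, which at most doubles the total. If $k$ of the missed points are covered at level $t$ by a fixed model, then $e^{Lk}\le2^n(3G/\eta)^p$. A random iterate thus loses at most $(\log2)/L+p\log(3G/\eta)/(Ln)$ in expected coverage relative to that model. With $L$ proportional to $d$, this gives $n=\tilde O(p/d)$.
\end{remark}

That argument uses no convexity. Under privacy, however, quasi-convexity cannot be dropped. The next result is in the spirit of lower bounds for private selection~\cite{su} and for finding an element of nested sets~\cite{st}.

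\begin{proposition}[Quasi-convexity is needed]\label{prop:nonconvex}
For large $p$, there are $1$-Lipschitz scores on $\Theta=[-1,1]^p$, not quasi-convex, with the following property. If $\delta\le\epsilon/p^2$, every $(\epsilon,\delta)$-differentially private algorithm that achieves~\eqref{eq:dominate} for all $P$, with $\eta=\gamma=\beta=1/4$ and $|\LL|<e^{p/10}$, needs $n\ge cp/(\epsilon\log p)$ samples.
\end{proposition}

\section{Discussion}

Private calibration of a given model is cheap~\cite{abzj}. We have determined, up to logarithmic factors, how the cost of the whole task depends on the number of parameters, the dimension of the response and $\epsilon$. For high-dimensional responses, small private prediction sets can be learned from far fewer samples than a single model requires in the worst case. Training directly for sets is therefore a distinct problem from private model fitting.

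Our results concern sample complexity, and we report no experiments. The general algorithm takes exponential time. Its dependence on the range $R$ and on the slacks is polynomial, and we do not claim that this dependence is optimal. The saving is also small when the response has few dimensions or few possible values, since long lists are then expensive. The most useful next step would be a practical implementation of the convex version in Appendix~\ref{app:convex}, for example for the last layer of an image-to-image network.

\appendix

\section{Auxiliary results}

We begin with the dual Sudakov inequality of Pajor and Tomczak-Jaegermann, with Talagrand's proof (see~\cite[Chapter 3]{lt}).

\begin{lemma}\label{lem:cover}
In the coordinates~\eqref{eq:position}, a Euclidean ball of radius $\rho$ contains at most $2\exp(2\rho^2/r^2)$ points whose pairwise $\|\cdot\|_\Theta$-distances exceed $r$.
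\end{lemma}

\begin{proof}
Markov's inequality gives $\PP{g\in\Theta}\ge1/2$. Since $\Theta$ is symmetric,
\[
\PP{g\in u+\Theta}=e^{-|u|^2/2}\,\E\big[\cosh\langle u,g\rangle\,\mathbf 1\{g\in\Theta\}\big]\ge\tfrac12e^{-|u|^2/2}.
\]
Center the ball at the origin and call the points $u_i$. The sets $(2/r)u_i+\Theta$ are disjoint, and each has Gaussian measure at least $\frac12\exp(-2\rho^2/r^2)$.
\end{proof}

Next we analyze the two subroutines.

\begin{lemma}\label{lem:cross}
If changing one entry changes each $N_j$ by at most one, then Algorithm~\ref{alg:cross} is $(\epsilon/2,0)$-differentially private. If $N_m\ge a$ and $\Delta>0$, its output satisfies $N_j>a-\Delta$ and $N_{j-1}<a+\Delta$ with probability at least $1-me^{-\epsilon\Delta/4}$.
\end{lemma}

\begin{proof}
Each weight, and hence the sum of the weights, changes by a factor of at most $e^{\epsilon/4}$. The first $j$ with $N_j\ge a$ has weight at least one. Every $j$ with $u_j\le-\Delta$ has weight at most $e^{-\epsilon\Delta/4}$.
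\end{proof}

\begin{lemma}\label{lem:opt}
Let $F=\sum_if_i$. The output of Algorithm~\ref{alg:opt} lies in $\Theta$ and satisfies $\E F(w)\le\min_\Theta F+2sW$. For $s=\sqrt{8\log(1/\delta_0)}$, the algorithm is $(1,\delta_0)$-differentially private with respect to adding or removing one function.
\end{lemma}

\begin{proof}
Let $\vartheta(u)$ be the maximizer of $\langle u,\cdot\rangle$ over $\Theta$, which is unique for almost every $u$. For $0\le k\le B$, put $\nu=\sigma\sqrt{2B-k}\ge sB$. Then $\nabla\Psi_k(u)=\E\,\vartheta(u+\nu g)\in\Theta$, so $w\in\Theta$. For a unit vector $e$, differentiating the Gaussian density gives
\[
e^\top\nabla^2\Psi_k(u)\,e=\frac1\nu\,\E\big[\langle\vartheta(u+\nu g),e\rangle\langle g,e\rangle\big]\le\frac{\sqrt{2/\pi}\,\max_\Theta|\theta|}{\nu}\le\frac W{sB}.
\]
The last step uses $W\ge\E|\langle g,\theta\rangle|=\sqrt{2/\pi}\,|\theta|$ for $\theta\in\Theta$.

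Averaging over $g_k$ turns $\Psi_k$ into $\Psi_{k-1}$. Since $|a_k|^2\le B$, Taylor's theorem gives
\[
\E\Psi_k(u_k)=\E\Psi_{k-1}(u_{k-1}-a_k)\le\E\Psi_{k-1}(u_{k-1})-\E\langle a_k,v_k\rangle+\frac W{2s}.
\]
We have $\Psi_0(0)=\sqrt2\,sBW$. For a minimizer $\theta^*$ of $F$ on $\Theta$, we also have $\E\Psi_B(u_B)\ge\E\langle u_B,\theta^*\rangle=-\E\sum_k\langle a_k,\theta^*\rangle$. Summing over $k$ and using convexity,
\[
\E F(w)-F(\theta^*)\le\frac1B\,\E\sum_k\langle a_k,v_k-\theta^*\rangle\le\sqrt2\,sW+\frac W{2s}\le2sW.
\]

For privacy we use the following facts from~\cite{bs}. An adaptive composition of $B$ Gaussian mechanisms, each with sensitivity $\Delta$ and noise variance $\sigma^2$, is $r$-zero-concentrated differentially private with $r=B\Delta^2/(2\sigma^2)$. This bounds the Kullback--Leibler divergence between neighbors by $r$, and it implies $(r+2\sqrt{r\log(1/\delta_0)},\delta_0)$-differential privacy. Here $\Delta=1$, so $r=1/(16\log(1/\delta_0))$, and the first parameter is $r+1/2\le1$.
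\end{proof}

The last lemma is the source of the lower bounds under approximate privacy. It turns a set into a Lipschitz function of the unknown parameter, and then applies a fingerprinting argument to that function.

\begin{lemma}\label{lem:trace}
Let $d$ be sufficiently large. Let $X\in\R^q$ be random, with $1/2\le|X|\le1$ and $\E XX^\top\preceq I/q$. Let $\theta$ be a $d\times q$ matrix with independent $N(0,\tau^2)$ entries. Given $\theta$, draw $n$ data points and a test point independently from the model $Y=\theta X+\xi$, where $\xi\sim N(0,I_d)$ and $X,\xi,\theta$ are independent. Suppose that an $(\epsilon,\delta)$-differentially private algorithm with $\delta\le\epsilon/\sqrt{dq}$ satisfies
\[
\PP{Y\in\C(X),\ \vol(\C(X))\le(\tau/3)^d}\ge\tfrac14 .
\]
Then $n\ge q\sqrt d/(30\tau^2\epsilon)$.
\end{lemma}

\begin{proof}
Replace $\C(x)$ by the empty set whenever its volume exceeds $(\tau/3)^d$. Let $u_x(v)$ be the $N(v,I_d)$-measure of $\C(x)$, and let $\theta'$ be an independent copy of $\theta$. For $|x|\ge1/2$, the density of $\theta'x+\xi$ is at most $(\pi\tau^2/2)^{-d/2}$. Hence, for every output $\C$,
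\begin{equation}\label{eq:null}
\E_{\theta'}\,u_x(\theta'x)\le(9\pi/2)^{-d/2}\le e^{-d}.
\end{equation}

\emph{From a set to a Lipschitz function.} Let $\Phi$ be the standard normal distribution function. By the Neyman--Pearson lemma, $u_x(v')\ge\Phi(\Phi^{-1}(u_x(v))-|v-v'|)$. Define $h_x(v)$ by clipping $\Phi^{-1}(u_x(v))+\sqrt d$ to the interval $[0,\sqrt d]$, with $h_x=0$ if $\C(x)$ is a null set. Then $h_x$ is $1$-Lipschitz. The function $h(\theta)=\E_Xh_X(\theta X)$ is determined by the output. It is $q^{-1/2}$-Lipschitz in the Frobenius norm, because $\E XX^\top\preceq I/q$.

By hypothesis $\E u_X(\theta X)\ge1/4$, so $u_X(\theta X)\ge1/8$ with probability at least $1/8$. As $\Phi^{-1}(1/8)\ge-2$, we get $\E h(\theta)\ge(\sqrt d-2)/8$. By~\eqref{eq:null} and Markov's inequality, $\E h(\theta')\le\sqrt d\,e^{-d}/\Phi(-\sqrt d)$, which tends to zero. For large $d$, therefore,
\begin{equation}\label{eq:gap}
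\E[h(\theta)-h(\theta')]\ge\sqrt d/10.
\end{equation}

\emph{Integration by parts.} Write $\theta=\tau g$, and let $\psi(g)=(\sqrt q/\tau)\,h(\tau g)$, which is $1$-Lipschitz. The Ornstein--Uhlenbeck semigroup $(O_t)$ satisfies $|\nabla O_t\psi|\le e^{-t}$ and $\|\nabla^2O_t\psi\|_{\rm op}\le e^{-2t}/\sqrt{1-e^{-2t}}$. Thus $v=\int_0^\infty\nabla O_t\psi\,dt$ is a vector field with $|v|\le1$ and a bounded continuous derivative. It solves Stein's equation
\[
\psi(g)-\E_{g'}\psi(g')=\langle g,v(g)\rangle-\dv v(g).
\]
Given the data and the output, the log-density of $g$ has gradient $-g+\tau\sum_i\xi_iX_i^\top$, where $\xi_i=Y_i-\tau gX_i$. Integrating by parts in $g$ gives
\begin{equation}\label{eq:stein}
\E[h(\theta)-h(\theta')]=\frac{\tau^2}{\sqrt q}\sum_{i=1}^n\E M_i,\qquad M_i=\langle v(g),\xi_iX_i^\top\rangle.
\end{equation}

\emph{Privacy.} Let $v'$ be the field obtained when the $i$-th data point is replaced by a fresh draw given $\theta$, and let $M_i'=\langle v'(g),\xi_iX_i^\top\rangle$. Since $(X_i,\xi_i)$ is independent of $v'(g)$, the positive and negative parts of $M_i'$ have the same mean
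\[
\bar M=\E|v'(g)X_i|/\sqrt{2\pi}\le(2\pi q)^{-1/2}.
\]
Both $|M_i|$ and $|M_i'|$ are at most $|\xi_i|$. Condition on $\theta$ and both datasets, apply differential privacy to the tail probabilities, and integrate. This gives $\E(M_i)_+\le e^\epsilon\bar M+\delta\sqrt d$ and $\E(M_i)_-\ge e^{-\epsilon}\bar M-\delta\sqrt d$. Hence
\[
\E M_i\le\frac{2\sinh\epsilon}{\sqrt{2\pi q}}+2\delta\sqrt d\le\frac{3\epsilon}{\sqrt q}.
\]
With~\eqref{eq:gap} and~\eqref{eq:stein}, we obtain $\sqrt d/10\le3\tau^2n\epsilon/q$.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:privacy}}

Fix a round $k$ and the earlier outputs $(j_l,w_l)$, which determine $U_k$. Let $D,D'$ be batches that differ only in entry $i$, and let $O$ be an event about $(j_k,w_k)$. We prove two inequalities:
\begin{align}
\Pb_D(O)&\le e^\epsilon\,\Pb_{D'}(O)+\delta_0,\label{eq:dp}\\
\Pb_D(O,\ i\in I)&\le\lambda\,\big(6\,\Pb_{D'}(O)+\delta_0\big).\label{eq:member}
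\end{align}
The second is for use in the next proof.

Condition on $j_k=j$. The feasible sets that omit $i$ are the same for $D$ and $D'$. Let $Z_0$ be their total weight. Let $\pi$ be the probability of $O$ given $i\notin I$, which is also the same for both batches. Deleting $i$ maps the feasible sets that contain $i$ injectively into those that omit it. For either batch, the total weight therefore lies in $[Z_0,(1+\lambda)Z_0]$. Applying the privacy statement of Lemma~\ref{lem:opt} to each pair $I$ and $I\setminus\{i\}$, we get
\[
\Pb_D(O,\ i\notin I\mid j)\le\pi,\qquad \Pb_D(O,\ i\in I\mid j)\le\lambda(e\pi+\delta_0),\qquad \pi\le(1+\lambda)\,\Pb_{D'}(O\mid j).
\]
Each $N_j$ changes by at most one between $D$ and $D'$, so Lemma~\ref{lem:cross} gives $\Pb_D(j)\le e^{\epsilon/2}\Pb_{D'}(j)$. Now sum over $j$. Since $e^{\epsilon/2}(1+e\lambda)(1+\lambda)\le e^\epsilon$, we obtain~\eqref{eq:dp}. Since $e^{\epsilon/2}\,e\,(1+\lambda)\le6$, we obtain~\eqref{eq:member}.

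A training point is used in one round only. Everything afterwards depends on it only through that round's pair $(j_k,w_k)$, so~\eqref{eq:dp} protects it. A calibration point is protected by Lemma~\ref{lem:cross}. \qed

\subsection{Proof of Theorem~\ref{thm:list}}

Lemma~\ref{lem:cover} with $r=\eta/(2G)$ gives $|\LL_k|\le2e^L$. The bound on $n=Tb$ follows from~\eqref{eq:position} and the choice of parameters. It remains to prove~\eqref{eq:dominate}.

Call round $k$ \emph{active} if $P(U_k)>\gamma$. In an active round, let $j_k^*$ be the least $j\in\{1,\dots,m\}$ such that $P(U_k\cap\{S_\theta\le j/m\})>\gamma$ for some $\theta$. It exists because all scores are at most one. In the next three steps we condition on the past and assume that round $k$ is active.

\emph{The level is low.} Fix a $\theta$ that witnesses $j_k^*$. The batch points in $U_k\cap\{S_\theta\le j_k^*/m\}$ form a feasible set. By the Chernoff bound, $N_{j_k^*}\ge\gamma b/2$ except with probability $e^{-\gamma b/8}$. In that case, Lemma~\ref{lem:cross} with $\Delta=\gamma b/8$ gives $N_{j_k}>\gamma b/4$ and $N_{j_k-1}<\gamma b/2$, except with probability $me^{-\epsilon\gamma b/32}$. The counts are nondecreasing. By~\eqref{eq:batch}, with probability at least $1-\beta/(8T)$ we therefore have
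\begin{equation}\label{eq:level}
j_k\le j_k^*\qquad\text{and}\qquad N_{j_k}>\gamma b/4.
\end{equation}

\emph{The feasible set is large.} Assume~\eqref{eq:level}. The subsets of one largest feasible set have total weight at least $(1+\lambda)^{\gamma b/4}\ge e^{\lambda\gamma b/8}$. With $x=\gamma/32$, all subsets of size at most $4\kappa\lambda b$ together have weight at most
\[
x^{-4\kappa\lambda b}(1+\lambda x)^b\le e^{\lambda\gamma b/16}.
\]
So $|I|>4\kappa\lambda b$ except with probability $e^{-\lambda\gamma b/16}\le1/16$. Allowing for the failure of~\eqref{eq:level}, we conclude that $\E|I|\ge3\kappa\lambda b$.

\emph{New population mass is covered.} Let $Q_k=U_k\setminus U_{k+1}$. The functions passed to Algorithm~\ref{alg:opt} have a common zero in $\Theta$. By Lemma~\ref{lem:opt} and~\eqref{eq:batch}, the expected number of $i\in I$ with $\dist(w_k,H_{j_k}(z_i))>\rho$ is at most $2sW/\rho\le\kappa\lambda b$. Hence
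\[
\sum_{i=1}^b\PP{i\in I,\ z_i\in Q_k}\ge2\kappa\lambda b.
\]
Let $D'$ be the batch with $z_i$ replaced by an independent copy. Conditionally on both batches, apply~\eqref{eq:member} to the event that $Q_k$ contains the fixed point $z_i$. The batch $D'$ has the law of $D$ and is independent of $z_i$. Each term of the sum is thus at most $\lambda(6\,\E P(Q_k)+\delta_0)$. Since $\delta_0\le\kappa$,
\begin{equation}\label{eq:progress}
\E P(Q_k)\ge\kappa/6.
\end{equation}

\emph{The process finishes.} Consider a block of $\lceil17/\kappa\rceil$ consecutive rounds, conditionally on everything before it. If the uncovered mass exceeds $\gamma$ after the block, then all its rounds were active. The sets $Q_k$ are disjoint, so their masses sum to at most one. By~\eqref{eq:progress}, this event has probability at most $6/17<1/e$. There are $\lceil\log(2/\beta)\rceil$ blocks. With probability at least $1-\beta$, it follows that $P(U_{T+1})\le\gamma$ and that $j_k\le j_k^*$ in every active round. We assume this from now on.

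\emph{Conclusion.} Take any $\theta$ and $t$, and let $j\ge1$ be least with $j/m\ge t$. Then $j/m\le t+\eta/2$. Let $k\le T+1$ be the first index with $P(U_k\cap\{S_\theta\le j/m\})\le\gamma$. Every round $l<k$ was active and had $j_l\le j_l^*\le j$.

A point $z\notin U_k$ was removed in some round $l<k$. So there is $\theta'\in\Theta$ with $|\theta'-w_l|\le\rho$ and $S_{\theta'}(z)\le j/m$. By maximality, $\LL_l$ contains a point within $\|\cdot\|_\Theta$-distance $\eta/(2G)$ of $\theta'$. Hence $S_\LL(z)\le t+\eta$. The set in~\eqref{eq:dominate} is therefore contained in $U_k\cap\{S_\theta\le j/m\}$, which has mass at most $\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:size}}

Condition on $\LL$, and let $F$ be the distribution function of $S_\LL$ under $P$. By~\eqref{eq:batch} and $T\ge1/\gamma$, both $2e^{-2n\gamma^2}$ and $me^{-\epsilon\gamma n/4}$ are at most $\beta/2$. Apply the Dvoretzky--Kiefer--Wolfowitz inequality, and Lemma~\ref{lem:cross} with $\Delta=\gamma n$. With probability at least $1-\beta$,
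\[
F(\hat s)\ge1-\alpha+\gamma,\qquad\text{and either }\hat s=1/m\text{ or }F(\hat s-1/m)<1-\alpha+5\gamma.
\]
The first inequality gives $\E F(\hat s)\ge1-\alpha+\gamma-\beta\ge1-\alpha$, which is~\eqref{eq:coverage}.

When~\eqref{eq:dominate} also holds, $F(t+\eta)\ge1-\alpha+5\gamma$, so $\hat s\le t+\eta+1/m\le t+2\eta$. The set $\C(x)$ is then a union of at most $2Te^L$ sets, each of size at most $V_x(t+2\eta)$. \qed

\subsection{Proofs of Corollaries~\ref{cor:reg} and~\ref{cor:ell}}

In both cases we apply Theorem~\ref{thm:size} with $L=\zeta d/2$.

For regression, take $\Theta=\F_R$ and $S_f(x,y)=\min\{1,\|y-f(x)\|/(4R)\}$. This is a score family with $G=1$, and $V_x(t)=\vol(4RtK)$ for $t<1$. Take $\eta=\zeta/(16R)$ and $t=r/(4R)$. Then $t+2\eta<1$, and
\[
V_x(t+2\eta)=\vol((r+\zeta/2)K)\le e^{\zeta d/2}\vol(rK).
\]

For ellipsoids, the parameter is a pair $(M,v)$, with $M$ symmetric, $I\preceq M\preceq\Lambda I$ and $|v|\le\Lambda$. These pairs form a translate of a symmetric convex body of dimension $p=d(d+3)/2$. Let
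\[
S_{M,v}(y)=\min\Big\{1,\ \frac{|My-v|}{2\det(M)^{1/d}}\Big\}.
\]
This is quasi-convex in $(M,v)$, because $\det(M)^{1/d}$ is concave. It is identically one when $|y|\ge3\Lambda$. For $|y|\le3\Lambda$, the numerator is $O(\Lambda^2)$ and is $O(\Lambda^2)$-Lipschitz in $\|\cdot\|_\Theta$. The factor $\det(M)^{-1/d}$ is at most one and is $1$-Lipschitz in the operator norm, hence $O(\Lambda)$-Lipschitz in $\|\cdot\|_\Theta$. So $G=O(\Lambda^3)$.

For $t<1$ we have $V(t)=(2t)^d\omega_d$, where $\omega_d$ is the volume of the Euclidean unit ball. Every $E\in\mathcal E_\Lambda$ has the form $\{y:|My-v|\le1\}$ for an admissible pair. This is the set $\{S_{M,v}\le t\}$ for some $t\in[1/(2\Lambda),1/2]$. With $\eta=\zeta/(8\Lambda)$, we get $t+2\eta\le(1+\zeta/2)t<1$, and so $V(t+2\eta)\le e^{\zeta d/2}\vol(E)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Part (a).} A linear change of coordinates on $\R^d$ preserves ratios of volumes. Using~\eqref{eq:pisier}, choose coordinates with $\E\|g\|=1/100$ and $\E\|g\|_*\le100C_0\,d\log(2d)$. Then $\PP{g\in K}\ge0.99$. Urysohn's inequality~\cite[Chapter 1]{pisier} states that $(\vol(K)/\omega_d)^{1/d}\le\E\|g\|_*/\E|g|$. Since $\omega_d^{1/d}\le\sqrt{2\pi e/d}$ and $\E|g|\ge\sqrt{d/2}$, it gives $\vol(K)^{1/d}\le C_1\log d$.

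Let $q=p/d$, let $\X$ be the standard basis of $\R^q$, and let $\F$ consist of all functions $\X\to\R^d$. Consider the model of Lemma~\ref{lem:trace} with $X$ uniform on $\X$ and $\tau=3C_1A\log d$. The norm $\|\cdot\|$ has Euclidean Lipschitz constant at most $\sqrt{\pi/2}\,\E\|g\|$. By Gaussian concentration and a union bound, with probability at least $1/2$ all columns of $\theta$ have norm $O(\tau\sqrt{\log(2q)})$, which is at most $R$ if $C$ is large enough. On this event, $x\mapsto\theta x+K$ is a benchmark with coverage at least $0.99$. As $A^d\vol(K)\le(\tau/3)^d$, every $A$-competitive algorithm satisfies
\begin{equation}\label{eq:success}
\PP{Y\in\C(X),\ \vol(\C(X))\le(\tau/3)^d}\ge\tfrac14.
\end{equation}
Lemma~\ref{lem:trace} now gives the bound.

\emph{Part (b).} Use the same model. Let $n_X$ be the number of data points whose feature equals the test feature $X$, so that $\E n_X=n/q$. Suppose the responses of these points are replaced by zero. Given all the features, the output is then independent of $\theta X$. By~\eqref{eq:null}, the event in~\eqref{eq:success} then has conditional probability at most $e^{-d}$.

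If $n_X=0$, the replacement changes nothing. Hence $1/4\le n/q+e^{-d}$ for every algorithm, and $n\ge cp/d$. Under pure privacy, the replacement changes probabilities by a factor of at most $e^{\epsilon n_X}$. Since $\PP{n_X>8n/q}\le1/8$, we get $1/8\le e^{8\epsilon n/q-d}$, and $n\ge cp/\epsilon$.

\emph{Part (c).} Fix $y_0$ with $\|y_0\|=1$. Let $X$ be uniform on $\{1,\dots,p\}$, and let $\F$ consist of the functions $j\mapsto\theta_jy_0$ for $\theta\in\R^p$. Draw $\theta$ uniformly from $\{-R,0,R\}^p$, and let $Y$ be uniform on $\theta_Xy_0+K$. Since $R>2A+2$, a ball of radius at most $A$ meets at most one of the three possible supports. If the test feature does not occur in the data, the algorithm therefore succeeds with probability at most $1/3$. Thus $1/2\le n/p+1/3$.

\emph{Part (d).} Write $d=2k$. Use the model of Lemma~\ref{lem:trace} with both dimensions equal to $k$, with $\tau=60A^2$, and with $X$ uniform on $\{1/2\le|x|\le1\}$. Give the algorithm the points $(X,Y/\sqrt k)\in\R^{2k}$. For large $k$, the ellipsoid
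\[
E_\theta=\big\{(x,y):|x|^2+|y-\theta x/\sqrt k|^2\le4\big\}
\]
has coverage at least $0.99$. Its volume is $4^k\omega_{2k}\le4^k\omega_k^2$. With probability at least $0.9$, we have $\|\theta\|_{\rm op}\le3\tau\sqrt k$, and the semi-axes of $E_\theta$ then lie between $2/(1+3\tau)$ and $2(1+3\tau)$. After a fixed rescaling of the data, which we undo on the output, $E_\theta$ belongs to $\mathcal E_\Lambda$ for $\Lambda\ge(1+3\tau)^2$. So with probability at least $0.45$, the output contains the test point and has volume at most $(4A^2)^k\omega_k^2$.

For an output of at most that volume, let $\C(x)$ be its section at $x$, dilated by $\sqrt k$. The density of $X$ is at most $2/\omega_k$, so
\[
\E_X\vol(\C(X))\le2(4A^2)^k\,k^{k/2}\omega_k\le2(17A^2)^k.
\]
By Markov's inequality, $\vol(\C(X))>(20A^2)^k=(\tau/3)^k$ has probability at most $0.2$ for large $k$. The hypothesis of Lemma~\ref{lem:trace} follows, and $n\ge k^{3/2}/(30\tau^2\epsilon)$. \qed

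\subsection{Proof of Proposition~\ref{prop:nonconvex}}

A data point is a nonempty set $z\subseteq\{\pm1\}^p$, and $S_\theta(z)=\min\{1,\min_{v\in z}\|\theta-v\|_\infty\}$. Round each member of the list to its sign vector. If $S_\LL(z)\le1/4$, then the rounded list meets $z$.

Let $k=\lfloor p/(3\log_2p)\rfloor$. Draw a uniformly random chain $\emptyset=J_0\subset J_1\subset\dots\subset J_k\subseteq\{\pm1\}^p$ with $|J_i|=p^{3i}$ for $i\ge1$. Let $P$ be uniform on $J_1,\dots,J_k$. Any $\theta\in J_1$ has score zero almost surely. By~\eqref{eq:dominate} with $t=0$, the rounded list meets $J_{\lceil k/2\rceil}$ with probability at least $3/4$.

Suppose that $n\le k/\epsilon$. Let $c_i$ count the members of the rounded list in $J_i\setminus J_{i-1}$. For $i<k$, let $B_i$ be the event that $c_{i+1}<p\,c_i$. Let $n_i$ be the number of copies of $J_i$ in the data, which is independent of the chain.

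First replace those copies by $J_k$. Given the output, the sampled indices and the rest of the chain, $J_i\setminus J_{i-1}$ is then a uniformly random subset of $J_{i+1}\setminus J_{i-1}$ of density at most $p^{-3}$. The event $B_i$ says that $c_i>(c_i+c_{i+1})/(p+1)$, so by Markov's inequality it has probability at most $2/p^2$. For the actual data, group privacy gives
\[
\Pb(B_i)\le\E[e^{\epsilon n_i}]\,(2/p^2+\delta/\epsilon)\le3e^2/p^2,
\]
where we used $\E e^{\epsilon n_i}\le e^{2\epsilon n/k}\le e^2$. By a union bound, for large $p$ there is positive probability that the list meets $J_{\lceil k/2\rceil}$ and no $B_i$ occurs. Then $c_k\ge p^{\lfloor k/2\rfloor}\ge e^{p/10}$, a contradiction. \qed

\section{A version using only convex optimization}\label{app:convex}

Suppose that a level $t$ is given and that some model satisfies $P\{S_{\theta^*}>t\}\le\gamma\eta/G$. One call to Algorithm~\ref{alg:opt} then suffices. Put $\bar f=2G\rho/\eta$ and
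\[
f_z(w)=\min\big\{|w-\theta|+(G\rho/\eta)\|\theta-\theta'\|_\Theta:\ \theta,\theta'\in\Theta,\ S_{\theta'}(z)\le t\big\},
\]
with $f_z\equiv\bar f$ if no such $\theta'$ exists. These functions are convex and $1$-Lipschitz, and they take values in $[0,\bar f]$ on $\Theta$. For $Z\sim P$, we have $\E f_Z(\theta^*)\le2\gamma\rho$.

Run Algorithm~\ref{alg:opt} on all $n$ training points, with
\[
s=\max\Big\{\frac{\sqrt{32\log(1/\delta)}}\epsilon,\ \frac{2G}{\gamma\eta}\Big\},\qquad n\ge\frac{2sW}{\gamma\rho}.
\]
For fixed $G,\gamma,\eta$, this is again $\tilde O(p/(\epsilon\sqrt L))$ samples. Replacing a point has sensitivity two. The facts quoted in the proof of Lemma~\ref{lem:opt} show that the output $w$ is $(\epsilon,\delta)$-differentially private. With Pinsker's inequality, they also show that its law moves by at most $1/s$ in total variation. The expected population loss therefore exceeds the expected empirical loss by at most $\bar f/s\le\gamma\rho$. By Lemma~\ref{lem:opt}, the expected empirical loss is at most $3\gamma\rho$. Hence $\PP{f_Z(w)>\rho}\le4\gamma$ for a fresh point $Z$.

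Now use the score $\tilde S(z)=\min\{S_\theta(z):\theta\in\Theta,\ |\theta-w|\le\rho\}$, which is the value of a quasi-convex program. If $f_z(w)\le\rho$, then $\tilde S(z)\le t+\eta$. So the sets $\{y:\tilde S(x,y)\le t+\eta\}$ have marginal coverage at least $1-4\gamma$. By Lemma~\ref{lem:cover}, their size is at most $2e^LV_x(t+2\eta)$. The list appears only in the analysis.

\end{document}
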